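# Is Distinguishability a Necessity for Graph Neural Networks? Minimax Error and Optimal Depth on Regular Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) classify nodes accurately on some heterophilous graphs. The usual explanation asks for two things: nodes of one class should have similar neighborhood distributions, and different classes should have distinguishable ones. We show that on regular graphs with few short cycles the second requirement is unnecessary, and we determine how the two trade off.

Let $\eta^2$ be the within-class variance of the neighborhood distributions, $\Delta$ the smallest distance between their class means, and $d\ge3$ the degree. Put $\Gamma=\eta^2/(\Delta^2+1/d)$. Given the class means and a random constant fraction of the labels, an explicit GNN with skip connections has error $O(\Gamma)$, plus terms for short cycles. Conversely, every classifier has worst-case error $\Omega(\min\{1,\Gamma\})$ on every large regular graph that admits a labeling with variance at most $\eta^2/4$ and no small class. The constants depend only on the label rate and the smallest class weight.

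We then show that distinguishability controls depth. Suppose that $\eta=0$, $d\ge4$, the girth is large, and only Gaussian features of strength $s\to0$ are observed. If all nontrivial eigenvalues of the matrix of class means exceed $2\sqrt{d-1}/d$ in modulus, the optimal depth is $\Theta(\log(1/s))$. If all lie below this threshold, linear filters need depth $\Theta(1/s)$. Nonlinear GNNs then need $\Theta(s^{-2/3})$ for two classes of equal size, and $\Theta(s^{-1/2})$ in every other case.

## 1 Introduction

Graph neural networks compute the representation of a node by repeatedly combining information from its neighbors (Kipf & Welling, 2017). Their success in semi-supervised node classification was long attributed to homophily, and special architectures were designed for graphs that lack it (Zhu et al., 2020; Chien et al., 2021). Ma et al. (2022) showed that homophily is not required. They proposed that a heterophilous graph is "good" when it has two properties:

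- *Consistency:* nodes with the same label see similar distributions of neighboring labels.
- *Distinguishability:* nodes with different labels see different distributions.

Their analysis treats one linear aggregation and samples the labels of neighbors independently. This sampling fixes the level of consistency, so the two properties cannot be studied separately. It leaves open which property is needed, how they combine, and what depth and nonlinearity add.

**Present work.** Consider a long cycle labeled $+,+,-,-,+,+,-,-,\dots$. Every node has one neighbor in each class. The two classes therefore have identical neighborhood distributions, and one averaging step erases the labels. Yet $y_{v+2j}=(-1)^jy_v$, so an alternating sum of noisy features recovers $y_v$ to any desired accuracy.

On a branching graph the correlations between labels decay exponentially, and one might expect this effect to disappear. It does not, because consistency keeps the decay slow enough for the growth of the neighborhoods to make up for it. The effect also survives when consistency is only approximate. We quantify it without a random model for the graph or the labels.

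**Our contributions.**

1. On regular tree-like graphs, we determine up to constants the minimax error of semi-supervised classification in terms of consistency and distinguishability (Theorems 1 and 2). It is a Fisher ratio with $1/d$ added to the denominator. The homophily ratio does not enter.
2. For exactly consistent labels and weak Gaussian features, we determine the optimal depth when the nontrivial spectrum of the class means lies strictly on one side of a threshold (Theorem 3). The lower bounds hold for arbitrary nonlinear networks, and they show exactly how much nonlinearity saves.
3. We explain why distinguishability appears necessary under independent sampling, and what the common measures of heterophily miss.

## 2 Preliminaries

Let $\mathcal G$ be a simple $d$-regular graph on $n$ nodes, with $d\ge3$ and adjacency matrix $A$. Write $P=A/d$ for mean aggregation. A node is *$r$-tree-like* if its ball of radius $r$ induces a tree.

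Node $v$ has a label $y_v\in\{1,\dots,K\}$, where $K\ge2$. The rows of $Y\in\mathbb R^{n\times K}$ are the one-hot vectors $e_{y_v}$. A classifier may have two sources of information:

- *Training labels.* Each label is revealed independently with probability $\alpha$.
- *Features.* The rows of $X$ are independent vectors $x_v\sim N(\sqrt s\,e_{y_v},I_K)$, where $0<s\le1$.

The *error* of a classifier is the expected fraction of nodes that it misclassifies. Matrix norms are Frobenius norms.

### 2.1 Consistency and distinguishability

Row $v$ of $PY$ is the empirical distribution of the labels around $v$. Let $\mathcal D$ be a $K\times K$ stochastic matrix, whose row $\mathcal D_a$ is the reference neighborhood distribution of class $a$. We assume that
$$\pi_a\mathcal D_{ab}=\pi_b\mathcal D_{ba}$$
for a positive probability vector $\pi$. This holds automatically when $\mathcal D_a$ is the average of $(PY)_v$ over class $a$ and $\pi$ lists the class proportions. The classifier knows $\mathcal D$ and $\pi$.

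**Definition 1.** A labeling is *$\eta$-consistent* if $\frac1n\|PY-Y\mathcal D\|^2\le\eta^2$. We put
$$\Delta=\min_{a\ne b}\|\mathcal D_a-\mathcal D_b\|,\qquad \Gamma=\frac{\eta^2}{\Delta^2+1/d}.$$

A $0$-consistent labeling is an equitable partition. Such labelings exist on graphs of arbitrarily large girth whenever $d\mathcal D$ is an integer matrix and $\pi$ is rational. To build one, join classes of suitable sizes by regular and biregular graphs, then pass to a finite cover of large girth.

### 2.2 Graph neural networks

A *GNN of depth $L$* exchanges messages along edges for $L$ rounds. We allow skip connections, messages that depend on the direction of an edge, and arbitrary permutation-invariant updates. There are no node identifiers. At an $L$-tree-like node, the output is a function of the isomorphism class of the radius-$L$ ball together with its inputs.

A *linear filter of depth $L$* computes $\sum_{k\le L}P^kXW_k$ and applies an arbitrary readout at each node.

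## 3 Graph Neural Networks without Distinguishability

### 3.1 When can a GNN classify accurately?

In this subsection, $c$ and $C$ are positive constants that depend only on $\pi_{\min}=\min_a\pi_a$. In particular, they do not depend on $d$, $\mathcal D$, $\eta$ or $n$.

**Theorem 1.** *Suppose that all but a fraction $\varepsilon$ of the nodes of $\mathcal G$ are $r$-tree-like, where $r\ge1$.*

*(a) For $0<\alpha\le1$, there is a randomized GNN of depth $O(dr^3)$ that uses only the training labels and, for every $\eta$-consistent labeling, has error at most*
$$C\Big(\frac{\Gamma}{\alpha^2}+e^{-c\alpha r}+\frac{\varepsilon}{\alpha}\Big).$$

*(b) For $1\le m\le r$, there is a linear filter of depth $O(dm^2)$ that uses only the features and, for every $\eta$-consistent labeling, has error at most*
$$C\big(m^2\Gamma+e^{-csm}+\varepsilon\big).$$

Appendix A contains the proof. Consistency makes the label vectors approximate eigenvectors of $P$, while noise on a tree-like graph is spread over the spectrum. A narrow band-pass filter therefore separates them.

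Optimizing $m$ in (b) gives the rate $\Gamma\log^2(e/\Gamma)$ for fixed $s$ and $0<\Gamma\le1$, provided that $r$ is large enough and $\varepsilon\le\Gamma$. Part (a) removes the logarithm by using a sequence of widening filters. Each one corrects the previous estimate with a fresh batch of labels. Neither construction uses the value of $\eta$.

The next result shows that $\Gamma$ is the right quantity on each individual graph.

**Theorem 2.** *Suppose that $n\Gamma\ge64$, and that $\mathcal G$ has an $(\eta/2)$-consistent labeling with at least $\pi_{\min}n/2$ nodes in each class. Consider any classifier that sees the whole graph, the features and the training labels. On some $\eta$-consistent labeling its error is at least*
$$c\,(1-\alpha)\min\{1,\Gamma\}.$$

Appendix B contains the proof. Together, the two theorems give the minimax rate.

**Corollary 1.** *Let $0<\alpha<1$ and $0<\Gamma\le1$. Assume the hypotheses of Theorem 2. Assume also that all but a fraction $\Gamma$ of the nodes are $r$-tree-like for some $r\ge C\alpha^{-1}\log(e/\Gamma)$. Then the minimax error over $\eta$-consistent labelings of $\mathcal G$ satisfies*
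$$c\,(1-\alpha)\,\frac{\eta^2}{\Delta^2+1/d}\ \le\ \text{minimax error}\ \le\ \frac{C}{\alpha^2}\,\frac{\eta^2}{\Delta^2+1/d}.$$

**Observation 1 (Good heterophily).** In the setting of Corollary 1, the worst-case error is small exactly when $\eta^2\ll\Delta^2+1/d$. Distinguishability affects its order only when $\Delta^2\gg1/d$. Consistency alone suffices when $\eta^2\ll1/d$, even if all classes have the same neighborhood distribution.

### 3.2 How deep must the network be?

We now take exactly consistent labels and no training labels. The graph has girth greater than $2L+1$, where $L$ is the depth in question. The labeled ball around a node is then determined up to isomorphism by the label of its center. So the error $\sum_a\pi_a\,\mathbb P(\hat y_v\ne a\mid y_v=a)$ does not depend on the graph.

Fix a target error $0<\tau<1-\max_a\pi_a$. Let $L_{\rm GNN}(s)$ and $L_{\rm lin}(s)$ be the least depths at which a GNN and a linear filter, respectively, achieve error at most $\tau$. The *nontrivial eigenvalues* of $\mathcal D$ are its $K-1$ eigenvalues on functions with $\pi$-mean zero.

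**Theorem 3.** *Let $d\ge4$, let $d\mathcal D$ be an integer matrix, and put $\lambda_*=2\sqrt{d-1}/d$. The following hold as $s\to0$, with constants depending on $d,\mathcal D,\pi,\tau$.*

*(a) If every nontrivial eigenvalue has modulus greater than $\lambda_*$, then $L_{\rm GNN}$ and $L_{\rm lin}$ are both $\Theta(\log(1/s))$.*

*(b) If every nontrivial eigenvalue has modulus less than $\lambda_*$, then $L_{\rm lin}=\Theta(1/s)$, and*
$$L_{\rm GNN}=\begin{cases}\Theta(s^{-2/3})&\text{if }K=2\text{ and }\pi=(\tfrac12,\tfrac12),\\[2pt] \Theta(s^{-1/2})&\text{otherwise.}\end{cases}$$

Appendix C contains the proof. Part (b) includes the case $\Delta=0$, where all nontrivial eigenvalues vanish.

The exponents have a simple informal explanation. In case (b), linear propagation neither gains nor loses information. Each layer adds about $s$ to the signal-to-noise ratio $z$, so a linear filter needs about $1/s$ layers. A product of messages from two different branches adds about $z^2$ more. For two equal classes, symmetry cancels this gain, and the first useful product involves three branches and adds about $z^3$. The equation $\dot z=s+z^k$ reaches order one at a time of order $s^{-(k-1)/k}$.

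**Observation 2 (Distinguishability and depth).** For exactly consistent labels on regular graphs of large girth, small error is attainable for every $\mathcal D$. In the regimes of Theorem 3, distinguishability decides whether the required depth is logarithmic or polynomial in $1/s$. When it is polynomial, nonlinearity lowers the exponent.

## 4 Revisiting Measures of Heterophily

### 4.1 Independent neighbor labels

Suppose, as in Ma et al. (2022), that the labels around a node of class $a$ are drawn independently from $\mathcal D_a$. Then
$$\mathbb E\|(PY)_v-\mathcal D_a\|^2=\frac{1-\|\mathcal D_a\|^2}{d}.$$
Unless the rows of $\mathcal D$ are close to point masses, $\eta^2$ has order $1/d$, and $\Gamma$ has order $1/(1+d\Delta^2)$. Thus $\Gamma$ is small only when $d\Delta^2$ is large.

For two equal classes, $\Delta=\sqrt2\,|p_{\rm in}-p_{\rm out}|/(p_{\rm in}+p_{\rm out})$. The degree threshold in Theorem 2 of Ma et al. is then $d\Delta^2>2$. Distinguishability is the only relevant parameter in their model because independent sampling has already fixed the consistency.

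### 4.2 Cross-class neighborhood similarity

The homophily ratio and label informativeness (Platonov et al., 2023) depend only on the joint law of the labels at the ends of an edge. They cannot detect $\eta$.

For example, let $d$ be even, $K=2$ and $\mathcal D_1=\mathcal D_2=(\frac12,\frac12)$. Independent uniform labels have these edge statistics, and the graph is then useless. Exactly consistent labels have the same edge statistics. By Theorem 1, their error tends to zero as the girth grows.

The cross-class neighborhood similarity of Ma et al. does detect the difference. Its diagonal entries all equal one exactly when the neighborhood distribution is constant on each class. In the consistent example, however, its off-diagonal entries also equal one, which would ordinarily be read as the worst case. Corollary 1 gives a quantitative way to weigh within-class against between-class similarity.

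## 5 Related Work

Most statistical analyses of GNNs use the contextual stochastic block model (Deshpande et al., 2018). They cover linear convolutions (Baranwal et al., 2021; Ma et al., 2022; Duranthon & Zdeborová, 2025), optimal local classifiers (Baranwal et al., 2023) and the value of depth (Baranwal, 2026). Luan et al. (2023) compare within-class and between-class distances of node representations. Wang et al. (2024) study neighborhood inconsistency added on top of independent sampling, and Altenburger & Ugander (2018) exploit such excess variance. Our results apply to arbitrary labelings, including those more consistent than independent sampling allows.

The closest work concerns random graphs with a planted equitable partition (Newman & Martin, 2014). Brito et al. (2016) give efficient recovery for two classes above the threshold $\lambda_*$. Barucca (2017) observes that the labels remain eigenvectors below it and gives numerical evidence for recovery by a global spectral method. Bandeira et al. (2021) linearize belief propagation, identify $\lambda_*$ as the Kesten–Stigum threshold, and conjecture that a noisy version of the model is hard below it. The eigenvector observation and this linearization are our starting points. These works use neither features nor training labels, so their conjectures are unaffected by our results. To our knowledge, neither the minimax rate nor the exponents in Theorem 3(b) were known. In models with independent edge noise, weak side information can instead leave local algorithms with almost no information below the Kesten–Stigum threshold (Janson & Mossel, 2004; El Alaoui & Montanari, 2019).

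Several tools are borrowed. Puy et al. (2018) recover band-limited graph signals from random samples. The multilevel scheme in Appendix A follows Krieg (2019). Comparing spectral measures through girth is standard (McKay, 1981; Sodin, 2007). The expansion of the posterior recursion in Appendix C follows the method of Sly (2011).

## 6 Conclusion

On regular tree-like graphs, the worst-case error of semi-supervised node classification is governed by $\eta^2/(\Delta^2+1/d)$. Consistent neighborhoods suffice for accuracy, whether or not the classes have distinguishable neighborhood distributions. For exactly consistent labels, a lack of distinguishability is paid for in depth, and nonlinearity reduces that cost by a polynomial factor. Appendix D lists the restrictions of these results.

## Appendix A: Proof of Theorem 1

### A.1 A band-pass filter

**Lemma 1.** *Let $\lambda\in[-1,1]$, $w=\lambda^2+1/d$, $m\ge1$ and $N=\lceil m^2/w\rceil$. Define*
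$$Q_m(x)=\frac{\lambda x+1/d}{w}\Big(1-\frac{(x-\lambda)^2}{4}\Big)^N.$$
*There is an absolute constant $C_1\ge1$ such that:*

1. *$|1-Q_m(x)|\le2m|x-\lambda|/\sqrt w$ for $x\in[-1,1]$;*
2. *$(Q_m(P)^2)_{vv}\le2/(dw)$ for every node $v$;*
3. *$(Q_m(P)^2)_{vv}\le C_1/(mdw)$ if $v$ is $r$-tree-like and $m\le r$.*

*Proof.* Let $g(x)=(1-(x-\lambda)^2/4)^N$. On $[-1,1]$ we have $0\le g\le1$ and
$$1-g\le\min\{1,N(x-\lambda)^2/4\}\le\sqrt N\,|x-\lambda|/2.$$
Since $w\le4/3$, we have $N\le3m^2/w$. The identity $1-Q_m=(1-g)+g\,\lambda(\lambda-x)/w$ now gives (1).

Let $\mu_v$ be the spectral measure of $\sqrt d\,P$ at $v$, and put $z_0=\sqrt d\,\lambda$. By Cauchy–Schwarz, $(\lambda x+1/d)^2\le w(x^2+1/d)$. Hence
$$(Q_m(P)^2)_{vv}\le\frac1{dw}\int(1+z^2)\exp\Big(-\frac{m^2(z-z_0)^2}{2(1+z_0^2)}\Big)\,d\mu_v(z).\tag{1}$$
Since $\int z^2\,d\mu_v=1$, this proves (2).

Now let $v$ be $r$-tree-like. By counting closed walks, the first $2r$ moments of $\mu_v$ agree with those of the Kesten–McKay measure $\mu_*$ (McKay, 1981). Its density is
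$$\frac{\sqrt d\,\big(4(d-1)-dz^2\big)_+^{1/2}}{2\pi(d-z^2)},$$
which is supported in $[-2,2]$ and bounded by $3$. It follows that
$$\int_{|z|>3}(1+z^2)\,d\mu_v\le10\int(z/3)^{2r}\,d\mu_*\le10\,(2/3)^{2r}\le C/r.\tag{2}$$

For the remaining range, write $z=4\cos\theta$ and fix $z_1=4\cos\theta_1\in[-3,3]$. Let
$$F(\theta)=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^2,\qquad p(z)=F(\theta-\theta_1)+F(\theta+\theta_1).$$
Then $p$ is a polynomial in $z$ of degree less than $r$. It satisfies $0\le p\le2$ on $[-4,4]$, and its integral over $0\le\theta\le\pi$ is $2\pi/r$. So $\int p^2d\mu_v=\int p^2d\mu_*\le C/r$. Moreover, $p(z)\ge4/\pi^2$ when $z\in[-3,3]$ and $|z-z_1|\le1/r$. Therefore
$$\mu_v(I)\le C(|I|+1/r)\qquad\text{for every interval }I\subseteq[-3,3].$$

If $|z_0|\le6$, split $[-3,3]$ into intervals of length $1/m$. Each has mass at most $C/m$, and the maxima of the exponential in (1) over these intervals have bounded sum. If $|z_0|>6$, the exponential is at most $e^{-m^2/9}$ on $[-3,3]$. Together with (2), this bounds the integral in (1) by $C/m$. ∎

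### A.2 Reduction to eigenvectors

By reversibility, $\mathcal D$ has real eigenvalues $\lambda_k\in[-1,1]$ and right eigenvectors $\phi_k$ that are orthonormal in $L^2(\pi)$. Put $f_k=Y\phi_k$, $w_k=\lambda_k^2+1/d$ and $b_0=\pi_{\min}^{-1/2}$. Since $\|\phi_k\|\le b_0$, we have $\|f_k\|_\infty\le b_0$ and
$$\|(P-\lambda_k)f_k\|^2=\|(PY-Y\mathcal D)\phi_k\|^2\le b_0^2n\eta^2.$$
Lemma 1(1), applied with $\lambda=\lambda_k$, gives
$$\frac{w_k}{n}\|Q_m(P)f_k-f_k\|^2\le4b_0^2m^2\eta^2.\tag{3}$$

For $a\ne b$, Parseval's identity gives
$$\sum_kw_k\big(\phi_k(a)-\phi_k(b)\big)^2=\sum_j\frac{(\mathcal D_{aj}-\mathcal D_{bj})^2}{\pi_j}+\frac1d\Big(\frac1{\pi_a}+\frac1{\pi_b}\Big)\ge\Delta^2+\frac1d.$$
Given estimates $\hat f_k$, assign $v$ to the class $a$ that minimizes $\sum_kw_k(\hat f_k(v)-\phi_k(a))^2$. A mistake at $v$ then implies
$$\sum_kw_k\big(\hat f_k(v)-f_k(v)\big)^2\ge\tfrac14\big(\Delta^2+1/d\big).\tag{4}$$

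### A.3 Training labels

Put
$$J=\Big\lfloor\frac{\alpha r}{16C_1}\Big\rfloor,\qquad m_i=\min\Big\{\frac{32C_12^i}{\alpha},\,r\Big\},\qquad\alpha_i=\frac{8C_1}{m_i}\qquad(0\le i<J).$$
If $J=0$, the claimed bound is trivial for large $C$. Otherwise $\sum_i\alpha_i\le\alpha/2+8C_1J/r\le\alpha$.

Using independent coins at the nodes, we can extract independent sets $\Omega_0,\dots,\Omega_{J-1}$ from the training set, with inclusion probabilities $\alpha_i$. First thin the training set to rate $1-\prod_i(1-\alpha_i)\le\alpha$. Then draw the memberships of each remaining node, conditioned on there being at least one.

Fix $k$ and omit it from the notation. Starting from $f^{(J)}=0$, define for $i=J-1,\dots,0$
$$f^{(i)}=\operatorname{clip}\Big[Q_{m_i}(P)\Big(f^{(i+1)}+\alpha_i^{-1}\mathbf 1_{\Omega_i}\cdot\big(f-f^{(i+1)}\big)\Big)\Big],$$
where clip truncates each entry to $[-b_0,b_0]$. This uses $f$ only on the training set. Each filter has degree $O(dr^2)$, so the total depth is $O(dr^3)$.

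Condition on $f^{(i+1)}$. Before clipping, the new vector has mean $Q_{m_i}(P)f$, and its total variance is at most
$$\alpha_i^{-1}\sum_v\big(Q_{m_i}(P)^2\big)_{vv}\big(f(v)-f^{(i+1)}(v)\big)^2.$$
Clipping cannot increase the error. Let $E_i=\frac1n\mathbb E\|f^{(i)}-f\|^2$. Apply Lemma 1(3) at the tree-like nodes and Lemma 1(2) at the others. With (3), this gives
$$wE_i\le\frac{C4^i\eta^2}{\alpha^2}+\frac{C2^i\varepsilon}{\alpha d}+\frac{E_{i+1}}{8d}.$$
We have $E_{i+1}/d\le wE_{i+1}$ and $E_J\le b_0^2$. Iterating yields
$$wE_0\le C\Big(\frac{\eta^2}{\alpha^2}+\frac{8^{-J}+\varepsilon/\alpha}{d}\Big).$$
Take $\hat f_k=f_k^{(0)}$, sum over $k$, and apply Markov's inequality to (4). This proves part (a).

### A.4 Features

Take $\hat f_k=Q_m(P)X\phi_k/\sqrt s$, with the filter centered at $\lambda_k$. This is $Q_m(P)f_k$ plus centered Gaussian noise. By (4), a mistake at $v$ requires the weighted squared bias or the weighted squared noise to be at least $(\Delta^2+1/d)/16$.

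By (3), the first alternative holds on at most a fraction $Cm^2\Gamma$ of the nodes. At a tree-like node, Lemma 1(3) bounds the variance of $\sqrt{w_k}$ times the noise by $C/(smd)$. The second alternative thus has probability at most $Ce^{-csm}$ there. The other nodes contribute at most $\varepsilon$. This proves part (b). ∎

## Appendix B: Proof of Theorem 2

Write $R(Z)=PZ-Z\mathcal D$, and let $Y^0$ be the given labeling. Choose classes $a,b$ with $\|\mathcal D_a-\mathcal D_b\|=\Delta$. Put $\rho=c_0\min\{1,\Gamma\}$, where $c_0\le\pi_{\min}/2$ is a small constant.

Independently change each label $a$ to $b$ with probability $\rho/\pi_a$, and each label $b$ to $a$ with probability $\rho/\pi_b$. The resulting labeling is $Y=Y^0+\xi(e_b-e_a)$, for a column vector $\xi\in\{0,\pm1\}^n$. Therefore
$$\|R(Y)-R(Y^0)\|\le\sqrt2\,\|P\xi\|+\Delta\|\xi\|.\tag{5}$$

By independence, $\mathbb E\|\xi\|^2\le C\rho n$ and $\mathbb E\|P(\xi-\mathbb E\xi)\|^2\le C\rho n/d$. For the mean, write $\mathbb E\xi=\rho Y^0\psi$ with $\psi=(e_a/\pi_a-e_b/\pi_b)^\top$. Reversibility gives
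$$(\mathcal D\psi)_j=(\mathcal D_{aj}-\mathcal D_{bj})/\pi_j.$$
Hence
$$\|P\,\mathbb E\xi\|^2=\rho^2\|Y^0\mathcal D\psi+R(Y^0)\psi\|^2\le C\rho^2n(\Delta^2+\eta^2).$$
Substituting into (5) gives
$$\mathbb E\|R(Y)-R(Y^0)\|^2\le Cn\big(\rho(\Delta^2+1/d)+\rho^2\eta^2\big)\le Cc_0\,n\eta^2.$$
For small $c_0$, Markov's inequality shows that $\|R(Y)\|\le\frac34\eta\sqrt n$ with probability at least $\frac12$.

Changing one label between $a$ and $b$ changes $R(Y)$ in norm by at most
$$\sqrt{2/d}+\Delta\le2\sqrt{\Delta^2+1/d}\le\eta\sqrt n/4,$$
where we used $n\Gamma\ge64$. Fix a node $v$ with original label $a$. With probability at least $\frac12$ over the other labels, both $y_v=a$ and $y_v=b$ therefore give $\eta$-consistent labelings.

Condition on such a choice of the other labels. Both values of $y_v$ have probability at least $\rho$. The two laws of the observations differ only through the feature and the possible training label at $v$. Since $s\le1$, their total variation distance is at most $1-0.4(1-\alpha)$. Thus, for any classifier,
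$$\mathbb P\big(\hat y_v\ne y_v\text{ and }Y\text{ is }\eta\text{-consistent}\big)\ge0.2\,(1-\alpha)\rho.$$
There are at least $\pi_{\min}n/2$ such nodes. Averaging over them bounds the worst-case error from below, as claimed. ∎

## Appendix C: Proof of Theorem 3

Put $q=d-1$ and $B=d\mathcal D$. Constants may now depend on $d,\mathcal D,\pi,\tau$.

### C.1 Sphere sums

Let $S_k$ be the sum of the features at distance $k$ from the root, and let $n_k$ be the number of nodes at that distance. If the root has label $a$, the $S_k$ are independent and
$$S_k\sim N\big(\sqrt s\,e_ap_k(B),\,n_kI\big).$$
Here $p_0=1$, $p_1(\beta)=\beta$, $p_2(\beta)=\beta^2-d$, and $p_{k+1}=\beta p_k-qp_{k-1}$ for $k\ge2$. Linear filters of depth $L$ compute exactly the functions of $S_0,\dots,S_L$.

**Part (a).** For $2\sqrt q<\beta\le d$, write $\beta=\theta+q/\theta$ with $\sqrt q<\theta\le q$. Then $p_1\ge\theta$ and $p_2-\theta p_1=q^2/\theta^2-1\ge0$. Also, for $k\ge2$,
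$$p_{k+1}-\theta p_k=(q/\theta)(p_k-\theta p_{k-1}).$$
So $p_k(\beta)\ge\theta^k$. Negative $\beta$ is covered by $p_k(-\beta)=(-1)^kp_k(\beta)$.

For a nontrivial eigenvector $\phi$ of $B$ with eigenvalue $\beta$, the statistic $S_L\phi/(\sqrt s\,p_L(\beta))$ estimates the value of $\phi$ at the root's label without bias. Its variance is $O((q/\theta^2)^L/s)$. These values determine the label, so depth $O(\log(1/s))$ suffices.

Conversely, any two labelings of the ball give feature laws with Kullback–Leibler divergence at most $sd^{L+1}$. By Pinsker's inequality, error at most $\tau$ requires $sd^{L+1}\ge c$.

**The linear lower bound in part (b).** If $|\beta|<2\sqrt q$, the recurrence has two distinct characteristic roots of modulus $\sqrt q$. Hence $\|(e_a-e_b)p_k(B)\|^2\le Cq^k\le Cn_k$. The divergence between the laws of $(S_0,\dots,S_L)$ for two root labels is therefore at most $Cs(L+1)$. This gives $L_{\rm lin}\ge c/s$.

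From now on we assume the hypothesis of part (b).

### C.2 Edge states

An edge directed from a parent $u$ to a child $v$ has *state* $\sigma=(y_u,y_v)$. Let $\varpi(a,b)=\pi_aB_{ab}/d$, and consider only states with $\varpi>0$. The state determines the labeled subtree below $v$ up to isomorphism.

Order the children of each node uniformly at random. Given $\sigma=(a,b)$, the states $\sigma_1,\dots,\sigma_q$ of the child edges are exchangeable. Each has transition kernel
$$M\big((a,b),(b,b')\big)=\big(B_{bb'}-\mathbf 1\{b'=a\}\big)/q,$$
and $\varpi$ is stationary for $M$.

Let $\mathbb R_0^K$ be the space of row vectors with sum zero, with inner product $\langle g,h\rangle=\sum_ag_ah_a/\pi_a$. Put $\bar e_a=e_a-\pi$ and
$$z(a,b)=(\bar e_a,\bar e_b)\in\mathcal Z:=\mathbb R_0^K\times\mathbb R_0^K.$$
Consistency at $v$ gives the deterministic identity
$$z(\sigma)=\sum_{i=1}^qTz(\sigma_i),\qquad T(g,h)=\big(gB/q-h,\ g/q\big).\tag{6}$$

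Right multiplication by $B$ is self-adjoint on $\mathbb R_0^K$, with eigenvalues in $(-2\sqrt q,2\sqrt q)$. Hence
$$\|(g,h)\|^2=\langle g,g\rangle-\langle gB,h\rangle+q\langle h,h\rangle$$
is positive definite. Direct expansion gives $\|Tz\|^2=\|z\|^2/q$. So **$U=\sqrt q\,T$ is an isometry**. Adjoints and traces on $\mathcal Z$ refer to this norm. We can rewrite (6) as
$$\sum_iz(\sigma_i)=qT^*z(\sigma).\tag{7}$$

Let $\mathcal A$ be the space of functions $\sigma\mapsto\langle\theta,z(\sigma)\rangle$, for $\theta\in\mathcal Z$. These are the functions $f_1(a)+f_2(b)$ with $f_1,f_2$ of $\pi$-mean zero. The coefficient $\theta$ is unique. Indeed, if the sum vanishes, conditional expectations give $f_1=-\mathcal Df_2$ and $f_2=-\mathcal Df_1$, which forces $f_1=f_2=0$. By (7), $M$ acts on $\mathcal A$ by $\theta\mapsto T\theta$.

Let $\mathcal A'$ be the orthogonal complement of $\mathcal A$ among the centered functions in $L^2(\varpi)$. For $f\in\mathcal A'$ we have $\sum_{b'}B_{bb'}f(b,b')=0$, so $(Mf)(a,b)=-f(b,a)/q$. In particular, $M$ preserves $\mathcal A'$.

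Give the centered functions the direct-sum norm formed from $\|\theta\|$ on $\mathcal A$ and the $L^2(\varpi)$ norm on $\mathcal A'$. Then
$$\|Mf\|\le q^{-1/2}\|f\|\ \text{ for centered }f,\qquad\|Mf\|=q^{-1}\|f\|\ \text{ for }f\in\mathcal A'.\tag{8}$$

### C.3 Upper bounds in part (b)

A *rule of depth $\ell$* is a message $Z\in\mathcal Z$ computed from the features of $v$ and its descendants at most $\ell$ levels below it. It must be invariant under reordering children and satisfy $\mathbb E[Z\mid\sigma]=z(\sigma)$. Write
$$\Sigma(\sigma)=\operatorname{Cov}(Z\mid\sigma),\qquad\bar\Sigma=\mathbb E_\varpi\Sigma,\qquad V=\operatorname{tr}\bar\Sigma.$$
The root can average the first components of its incoming messages and choose the nearest $\bar e_a$. By Chebyshev's inequality, its error is at most $CV$.

**Base rule.** Let $\hat e_v$ be the Euclidean projection of $x_v/\sqrt s-\pi$ onto $\mathbb R_0^K$. Summing over the children $v_i$ of $v$, the message
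$$\Big(\hat e_vB-\sum_i\hat e_{v_i},\ \hat e_v\Big)$$
is a rule of depth one with $V\le C/s$.

**Transport.** Apply a rule on each child edge, obtaining $Z_1,\dots,Z_q$. These are independent given the labels. By (6), $Z'=\sum_iTZ_i$ is again a rule. Its covariance is $U(M\Sigma)(\sigma)U^*$, so $V$ is unchanged.

**Averaging.** Transport a rule of depth $\ell$ exactly $j(\ell+1)$ times, for $j=0,\dots,N-1$. The resulting rules use disjoint levels of the tree. Their average has depth less than $N(\ell+1)$ and variance $V/N$.

Averaging the base rule gives error at most $\tau$ at depth $O(1/s)$. The resulting statistic is affine in the features and invariant under tree automorphisms, so it is a function of the sphere sums. Hence $L_{\rm lin}=O(1/s)$.

**A nonlinear estimate.** Write $Z_i=(g_i,h_i)$. Every $g_i$ is unbiased for $\bar e_b$, where $b=y_v$. We construct a symmetric polynomial $\hat g(g_1,\dots,g_q)$ of degree $k$, affine in each argument, that is also unbiased for $\bar e_b$.

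*Unless there are two equal classes, take $k=2$.* Choose a class $a_0$ such that $\pi_a\ne\frac12$ for every $a\ne a_0$. For these $a$, let $\hat g_a$ be the average over pairs $i<j$ of
$$\frac{(g_i)_a(g_j)_a-\pi_a(1-\pi_a)}{1-2\pi_a}.$$
Define $\hat g_{a_0}$ so that the coordinates sum to zero. Unbiasedness follows from the identity $(\bar e_b)_a^2=(1-2\pi_a)(\bar e_b)_a+\pi_a(1-\pi_a)$.

*For two equal classes, take $k=3$.* Identify $\mathbb R_0^2$ with $\mathbb R$ so that $\bar e_b=\pm1$. Let $\hat g$ be the average over triples $i<j<l$ of
$$\tfrac12\big(g_i+g_j+g_l-g_ig_jg_l\big).$$
Triples exist because $d\ge4$.

In both cases, put $\xi_i=g_i-\bar e_b$ and expand
$$\hat g-\bar e_b=\sum_iF_b\xi_i+(\text{products of two or more distinct }\xi_i).$$
The linear maps $F_b$ satisfy $\sum_b\pi_bF_b=0$. For $k=2$ this holds because $F_b$ is linear in $\bar e_b$. For $k=3$ we have $F_b=0$. Given the labels, the products are uncorrelated with each $Z_i$. If $V\ge1$, the conditional variance of $\hat g$ is $O(V^k)$.

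**Reducing the variance.** Let $\Pi(g,h)=h$, so that $\Pi Z'=\frac1q\sum_ig_i$. Define the new rule
$$Z^+=Z'+\gamma\,\Pi^*(\hat g-\Pi Z'),\qquad\gamma=\gamma_0V^{1-k},$$
where $0<\gamma_0\le1$ will be chosen below. The following estimates hold for $V\ge1$, uniformly in $\gamma_0$.

The added term has covariance $O(\gamma V)$ with $Z'$ and variance $O(\gamma^2V^k)$. Both are $O(1)$, so
$$\Sigma^+(\sigma)=U(M\Sigma)(\sigma)U^*+O(1).\tag{9}$$
Let $\Sigma_{gg}$ be the conditional covariance of the first component of $Z$, and put $G=\operatorname{tr}(\Pi U\bar\Sigma U^*\Pi^*)\ge0$. Expanding the square and using stationarity gives
$$V^+=V-2\gamma G+2\gamma\,\mathbb E_{(b,b')\sim\varpi}\operatorname{tr}\big(F_b\Sigma_{gg}(b,b')\big)+O(\gamma^2V^k).\tag{10}$$
Since $\sum_b\pi_bF_b=0$, the expectation in (10) is $O(D)$, where $D=\max_\sigma\|\Sigma(\sigma)-\bar\Sigma\|$.

By (8), transport contracts $\Sigma-\bar\Sigma$ geometrically. After $O(\log(2+V))$ preliminary transports we therefore have $D\le1$. Equations (8) and (9) then keep $D$ bounded during all later nonlinear steps.

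The map $z\mapsto(\Pi Uz,\Pi U^2z)$ is injective, because
$$\Pi T(g,h)=g/q,\qquad\Pi T^2(g,h)=(gB/q-h)/q.$$
Index the nonlinear steps by $t$. It follows from (9) that $V_{t+1}=V_t+O(1)$ and $G_t+G_{t+1}\ge cV_t-C$. When $V_t$ is large, the two step sizes are within a factor of two. Applying (10) twice gives
$$V_{t+2}\le V_t-\gamma_0V_t^{2-k}\big(c-C\gamma_0-C/V_t\big).$$
Choose $\gamma_0$ small and a constant $V_*$ large. While $V_t\ge V_*$, the quantity $V_t^{k-1}$ decreases by a fixed positive amount every two steps.

**Assembling the network.** First average the base rule with $N=\lceil s^{-(k-1)/k}\rceil$, which gives $V\le Cs^{-1/k}$. After the preliminary transports, $O(s^{-(k-1)/k})$ nonlinear steps bring $V$ below $V_*$. Finally, average with a constant $N$ large enough to make the error at most $\tau$. The total depth is $O(s^{-(k-1)/k})$, which is the claimed upper bound in both cases.

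### C.4 The nonlinear lower bound

Draw $\sigma$ from $\varpi$ and order the children at random. Observe the features in the first $t$ levels of the subtree rooted at $v$. Let $1+\delta(\sigma)$ be the ratio of the posterior probability of $\sigma$ to $\varpi(\sigma)$.

The random function $\delta$ is bounded, is centered under $\varpi$, and has expectation zero under the marginal law of the observations. Put $m_2=\mathbb E\|\delta\|^2$. A prime denotes the same quantity with one more level observed. At $t=0$ we have $\delta=0$.

Let $\delta_1,\dots,\delta_q$ be these functions for the child edges. Let $\delta_0$ be the corresponding function when only $x_v$ is observed. The $\chi^2$ divergence between two class feature laws is $e^{2s}-1$, so convexity gives $\mathbb E\|\delta_0\|^2\le Cs$.

Define
$$\Lambda(\sigma)=(1+\delta_0(\sigma))\,\mathbb E\Big[\prod_{i=1}^q(1+\delta_i(\sigma_i))\ \Big|\ \sigma\Big],\qquad\bar\Lambda=\mathbb E_\varpi\Lambda=1+S,\qquad N=\Lambda-\bar\Lambda,$$
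where the conditional expectation is over the child states only. Bayes' rule gives $\delta'=N/\bar\Lambda$. The joint law of the observations has density $\bar\Lambda$ with respect to the product of their marginals. Write $\mathbb E_\otimes$ for expectation under that product.

Both $N$ and $S$ are bounded polynomials, affine in each $\delta_i$. Every term of $S$ involves at least two indices. Likewise,
$$N=\delta_0+\sum_{i=1}^qM\delta_i+(\text{terms involving at least two indices}).$$

We use the following counting rule. Under $\mathbb E_\otimes$, a monomial has mean zero if some index occurs exactly once. Otherwise, by boundedness, its mean is $O\big(\prod_i\mathbb E\|\delta_i\|^2\big)$, the product being over the indices that occur. In particular, a monomial involving at least two indices has mean $O(m_2^2+s)$.

For a fixed quadratic form $F$, we have $\mathbb EF(\delta')=\mathbb E_\otimes[F(N)/\bar\Lambda]$. Use the identity
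$$\bar\Lambda^{-1}=1-S+S^2\bar\Lambda^{-1}.\tag{11}$$
The function $F(N)/\bar\Lambda=F(\delta')\bar\Lambda$ is bounded, so the last term contributes $O(\mathbb E_\otimes S^2)$. The counting rule now gives
$$\mathbb EF(\delta')=q\,\mathbb EF(M\delta)+O(m_2^2+s).\tag{12}$$
With (8), this yields $m_2'\le m_2+C(m_2^2+s)$. As long as $m_2\le s^{1/2}$, each level adds at most $Cs$. Hence $m_2\le s^{1/2}$ for all $t\le cs^{-1/2}$.

The mutual information between an edge state and its observed subtree is at most $Cm_2$. Given the labels of the root and its $d$ neighbors, the root feature and the $d$ subtrees are independent. So the mutual information between the root label and its whole ball is at most $C(s+m_2)$. By Pinsker's inequality, every GNN of depth $t$ has error at least
$$1-\max_a\pi_a-C\sqrt{s+m_2}.\tag{13}$$
For small $s$, this exceeds $\tau$ whenever $t\le cs^{-1/2}$. Thus $L_{\rm GNN}\ge cs^{-1/2}$.

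### C.5 The lower bound for two equal classes

Now let $K=2$ and $\pi=(\frac12,\frac12)$. All four edge states occur. Swapping the labels and the two feature coordinates preserves the model. Under this swap, $\mathcal A$ consists of the odd functions and $\mathcal A'$ of the centered even functions.

Write $\delta=\omega+\chi$, with $\omega=\langle\theta,z(\cdot)\rangle\in\mathcal A$ and $\chi\in\mathcal A'$. By symmetry, $(\omega,\chi)$ and $(-\omega,\chi)$ have the same law. Define
$$m_4=\mathbb E\|\delta\|^4+\mathbb E\|\chi\|^2,\qquad W=\mathbb E\,\theta\theta^*.$$
Boundedness gives $m_4\le Cm_2$.

**Step 1: the higher-order terms contract.** We have $\mathbb E\|\delta'\|^4=\mathbb E_\otimes[\|N\|^4\bar\Lambda^{-3}]$, and
$$\bar\Lambda^{-3}=1-3S+S^2(6+8S+3S^2)\bar\Lambda^{-3}.$$
Since $\|N\|^4\bar\Lambda^{-3}=\|\delta'\|^4\bar\Lambda$ is bounded, the counting rule gives
$$\mathbb E\|\delta'\|^4=q\,\mathbb E\|M\delta\|^4+O(m_2^2+s).$$
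Apply also (12) to the form $\|\chi\|^2$. With (8), we obtain
$$m_4'\le m_4/q+C(m_2^2+s).\tag{14}$$

**Step 2: the covariance to second order.** Let $\nu\in\mathcal Z$ be the coefficient of the odd part of $N$. Then $W'=\mathbb E_\otimes[\nu\nu^*/\bar\Lambda]$, and we expand using (11). Put
$$\mathcal E=s+m_2^3+m_2m_4.$$

We first bound the last term of (11). We have $\|\delta'\|\le C\sum_i\|\delta_i\|$. Indeed, when the sum is small, $\bar\Lambda\ge\frac12$ and $\|N\|\le C\sum_i\|\delta_i\|$; otherwise boundedness suffices. That term therefore contributes at most
$$C\,\mathbb E_\otimes\Big[\sum_l\|\delta_l\|^2\sum_{i<j}\|\delta_i\|^2\|\delta_j\|^2\Big]=O(\mathcal E).$$

It remains to evaluate $\mathbb E_\otimes[\nu\nu^*(1-S)]$. Monomials containing $\delta_0$ contribute $O(s)$. In the others, substitute $\delta_i=\omega_i+\chi_i$. For each index that occurs, the expectation of its factors is:

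- zero, if there is only one factor or an odd number of factors $\omega_i$;
- $O(m_2)$, if the factors are exactly $\omega_i,\omega_i$;
- $O(m_4)$ otherwise, using $\mathbb E\|\chi\|\|\omega\|^2\le m_4$.

So a monomial with at least two indices contributes $O(\mathcal E)$, unless it has exactly two indices and each carries exactly two factors $\omega$.

By symmetry, $\nu$ has odd total degree in the $\omega_i$, and $S$ has even total degree. Since $\nu$ is affine in each $\delta_i$, there is no exceptional monomial in $\nu\nu^*$. In $\nu\nu^*S$, the exceptional monomials combine the linear terms $T\theta_i$ and $T\theta_j$ of $\nu$ with the term $\langle\theta_i,H_1\theta_j\rangle$ of $S$. Here $H_1=\mathbb E[z(\sigma_1)z(\sigma_2)^*]$, which is self-adjoint by exchangeability. The single-index monomials contribute $qTWT^*$. Altogether,
$$W'=qTWT^*-q(q-1)\,TWH_1WT^*+O(\mathcal E).\tag{15}$$

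**Step 3: consistency cancels the second-order term.** Let $H=\mathbb E_\varpi[zz^*]$. Taking second moments in (7) gives
$$qH+q(q-1)H_1=q^2T^*HT.$$
With $\widetilde W=UWU^*$, equation (15) becomes
$$W'=\widetilde W-\widetilde WH\widetilde W+UWHWU^*+O(\mathcal E).$$
In particular, $W'-\widetilde W=O(m_2^2+s)$, so $W'HW'=\widetilde WH\widetilde W+O(\mathcal E)$. The matrix $\Psi=W+WHW$ therefore satisfies $\Psi'=U\Psi U^*+O(\mathcal E)$. Since $U$ is an isometry and $WHW$ is positive semidefinite,
$$\operatorname{tr}\Psi'\le\operatorname{tr}\Psi+C\mathcal E,\qquad m_2\le\operatorname{tr}\Psi+m_4.\tag{16}$$

**Step 4: induction.** Suppose that $m_2\le s^{1/3}$ through level $t$. By (14), $m_4\le Cs^{2/3}$ through level $t+1$. Hence $\mathcal E\le Cs$ through level $t$. By (16), at level $t+1$ we have
$$m_2\le C(t+1)s+Cs^{2/3}.$$
For small $s$, this is at most $s^{1/3}$ whenever $t+1\le cs^{-2/3}$. Inequality (13) now gives $L_{\rm GNN}\ge cs^{-2/3}$, which completes the proof of Theorem 3. ∎

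## Appendix D: Limitation

Our theorems concern regular graphs, and the upper bounds need few short cycles. Some such condition is necessary. Take disjoint copies of $K_{d,d}$ with $d$ even, pair the nodes within each side, and give each pair two different labels in random order. Then $\eta=\Delta=0$. Yet the order within a pair that has no training label can be learned only from its two features, so the error stays bounded away from zero.

The networks we construct use skip connections and a known $\mathcal D$. We do not claim that a plain GCN matches them, or that gradient descent finds them.

We have not determined the optimal dependence on $\alpha$ in Theorem 1(a), or whether the logarithmic loss in Theorem 1(b) can be removed. Theorem 3 assumes exact consistency. It does not cover eigenvalues at $\pm\lambda_*$, or spectra with nontrivial eigenvalues on both sides of the threshold.
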